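\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\CE}{\mathrm{CE}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Decarbonization of financial markets with dispersed information:\\ a two-stage mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a two-stage version of the decarbonization game of Lavigne and Tankov. A continuum of firms chooses emissions, and a continuum of investors with exponential utility differ in greenness, risk tolerance and access to information. Each investor receives a private Brownian signal about a bounded hidden climate state, which may be announced at any date. All aggregate claims are traded, green funds add noise to the order book, and everybody learns from prices. We consider equilibria in which prices rule out no climate scenario before the announcement, and show that such prices must reveal exactly the common noise and the order book. When the investors own the funds, and under two integrability conditions, such an equilibrium exists if and only if the order book itself rules out no scenario, and it is then unique. No Markov, Gaussian or smallness assumption is made on the payoffs. The stochastic discount factor minimizes a strictly convex potential, equal to that of the symmetric information game minus the market-implied variance of the hidden state, and the minimum is aggregate welfare. For classical outside noise traders we prove existence and uniqueness with fixed production, a finite-dimensional state, Brownian orders and a bounded announcement intensity. In an example, a little private information lowers welfare, and precise information lowers emissions from their initial rate exactly when aggregate greenness exceeds an explicit threshold.
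\end{abstract}

\section{Introduction}

Green investors act on emissions through prices: they change the cost of capital, and firms respond. In the mean-field game of Lavigne and Tankov \cite{LT}, this channel is a stochastic discount factor, which couples a continuum of emitting firms with a regular and a green investor. Both investors have the same information. Knowledge of transition risk is, however, scattered among many market participants. A firm which sees carbon-exposed assets fall cannot tell whether somebody has learned about future regulation or a green fund has merely received inflows. In their conclusion, Lavigne and Tankov ask for a model with many investors, differing both in greenness and in access to information, where equilibrium must be found among the investors as well as among the firms. They call it a two-stage mean-field game. The present paper formulates such a game, with rational learning from prices, and solves it.

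Three difficulties appear once information is dispersed. The public filtration becomes an unknown of the problem, since prices both shape and reflect demand. Each investor faces an incomplete market, because her own future signals are not traded, and in principle she must forecast the forecasts of others \cite{Townsend}. Finally, firms react to prices, so that dividends are nonlinear functionals of the price history. The last point rules out the linear-Gaussian method by which dynamic models with dispersed information are usually solved.

In our model a bounded hidden state $\Theta$ is announced at a random date. It may be a future carbon penalty, or the whole path of a risk factor, and its law is otherwise arbitrary. The players interact as follows.
\begin{itemize}
\item Firms trade off their share price against an emission penalty, as in \cite{LT}, using what they learn from the market.
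\item Investors with exponential utility and heterogeneous beliefs observe prices and private Brownian signals about $\Theta$. They buy aggregate claims and trade futures on $\Theta$.
\item Green funds hold an exogenous futures position, which nobody observes. They belong either to the investors (the \emph{closed} market) or to outsiders (the \emph{open} market).
\end{itemize}

We look for \emph{noisy} equilibria, in which prices rule out no value of $\Theta$ before the announcement. Theorem \ref{thm:reduction} determines the public filtration of every such equilibrium. It is generated by the common noise and by the order book, which is the sum of the informed demand and the position of the funds. No linearity, continuity or Markov property of the price map is assumed.

Theorem \ref{thm:closed}, the main result, concerns the closed market. Under two integrability conditions, a noisy equilibrium exists if and only if the order book is itself noisy. It is then unique, and its pricing measure $\Q$ minimizes
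\[
\text{relative entropy}\;+\;\text{net value of the firms}\;-\;\frac12\,\E_\Q\!\int_0^T\big|\Theta-\E_\Q[\Theta|\mathcal G_t]\big|_{K_t}^2\,\dd t .
\]
Here $(\mathcal G_t)$ is the public filtration and $K_t$ is the precision of the private signals, weighted by risk tolerance. The first two terms form the potential of \cite{LT}. The whole second stage of the game is contained in the filtration and in the third term. A conditional variance is concave in the measure, so the potential remains strictly convex. Its minimum equals aggregate welfare.

Theorem \ref{thm:open} concerns the open market, which is the classical noise trader setting. For fixed production, a finite-dimensional state, Brownian orders and a bounded announcement intensity, there is again exactly one noisy equilibrium, on any horizon. We do not treat the open market with endogenous production. As in \cite{LT}, we assume throughout that all aggregate claims can be traded.

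Section \ref{sec:model} presents the model and solves the problem of a single investor. Section \ref{sec:solution} states and proves the three theorems. Section \ref{sec:examples} draws consequences for welfare and emissions, and Section \ref{sec:conclusion} concludes.

\paragraph{Related literature}
Our firms, and the idea of finding the discount factor through a convex potential, come from \cite{LT}. Noisy rational expectations equilibria go back to \cite{GS,Hellwig}, and their dynamic versions with dispersed signals \cite{HW,BC} are Gaussian. General payoff distributions are treated in one period in \cite{BD,CYZ,Malamud}. These papers exploit the fact that the demand of an investor with exponential utility separates into a private and a public part. Lemma \ref{lem:investor} is a dynamic form of this fact, and its quadratic claim recalls the quadratic option of \cite{BC}. Uniqueness is delicate even in one period: it holds among continuous equilibria \cite{BD}, but discontinuous ones exist \cite{PV}. In continuous time, \cite{DRR,DetR,Robertson} construct equilibria of exchange economies in which insiders receive signals at one or finitely many dates. To our knowledge, no earlier existence or uniqueness theorem covers a continuous flow of dispersed signals together with a general non-Gaussian payoff, with or without production.

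The feedback from prices to real decisions is surveyed in \cite{BEG}. Its welfare effects are computed in a static Gaussian model in \cite{DowRahi}, and \cite{HM} studies a dynamic production economy by approximation. Green preferences and private information are combined, in one period, in \cite{GKSX}.

Several devices are borrowed. Returning the profits of noise traders to households is a usual way of closing a macroeconomic model \cite{IM}. A random announcement date is used in \cite{BB}; here it serves to identify the filtration. Our notion of noisy information is the equivalence hypothesis of the theory of enlargement of filtrations \cite{Amendinger}, and the investor's problem is solved by entropic duality \cite{six}. The open market leads to a backward system of the type introduced in \cite{KP}, where existence or uniqueness can fail for general demands. We solve it by a local contraction, as in \cite{CN}, and Lyapunov bounds in the spirit of \cite{XZ}.

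\section{A two-stage mean-field game model of decarbonization}\label{sec:model}

We first describe the sources of risk and the public information. We then turn to the firms and the investors, and finally define equilibrium.

\paragraph{Stochastic context and notations}
Fix $T>0$ and a separable Hilbert space $\mathcal X$; the reader may think of $\mathbb R^d$. The aggregate state of the economy is a complete probability space $(\Omega,\mathcal F^0,\PP)$ generated by four objects:
\begin{itemize}
\item the common noise $B^0$, a multidimensional Brownian motion in its own filtration;
\item the hidden state $\Theta\in\mathcal X$, with $|\Theta|\le R$, whose law is not carried by a closed affine hyperplane (otherwise one reduces $\mathcal X$);
\item the position $N$ of the green funds, a continuous $\mathcal X$-valued process;
\item the announcement date $\zeta\in(0,T]$, independent of $(B^0,\Theta,N)$, whose law $\pi$ has support $[0,T]$.
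\end{itemize}
The law $\pi$ may put almost all its mass at $T$. All $\sigma$-fields are completed. Idiosyncratic variables live on product extensions of $\Omega$. As usual in mean-field games, the average over a continuum of similar agents is the conditional expectation given $\mathcal F^0$.

Investor types $i$ form a probability space $(I,\nu)$. An investor of type $i$ has risk tolerance $\tau_i>0$, ownership share $w_i\ge0$, and subjective probability $Z_i\cdot\PP$. The density $Z_i>0$ is $\mathcal F^0$-measurable and describes her greenness. She privately observes
\[
Y^i_t=\int_0^tk^i_s\Theta\,\dd s+B_t ,
\]
where $B$ is her own $m$-dimensional Brownian motion, independent of $\mathcal F^0$. The operators $k^i_t\colon\mathcal X\to\mathbb R^m$ are deterministic and uniformly bounded, and may vanish. All data are jointly measurable, and
\[
\int w_i\,\dd\nu=1,\qquad \frac1\gamma:=\int\tau_i\,\dd\nu<\infty,\qquad\int\tau_i|\ln Z_i|\,\dd\nu<\infty\ \text{ a.s.}
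\]
We define the aggregate belief, the aggregate precision and the \emph{order book} by
\begin{gather*}
\bar Z=\exp\Big(\gamma\int\tau_i\ln Z_i\,\dd\nu\Big),\qquad K_t=\int\tau_i(k^i_t)^\top k^i_t\,\dd\nu,\\
S_t=N_t+\bar K_t\Theta,\qquad\text{where}\quad\bar K_t=\int_0^tK_s\,\dd s .
\end{gather*}
By Jensen's inequality, $\E[\bar Z]\le1$. We write $|x|_{K_t}^2=\langle K_tx,x\rangle$.

\subsection{Public information and prices}

\begin{definition}
An \emph{information structure} is a right-continuous filtration $\mathbb H=(\mathcal H_t)_{t\le T}$ to which $B^0$ is adapted and such that
\[
\mathcal H_t\subset\sigma(\Theta,B^0_s,N_s:s\le u\wedge T)\quad\text{for all }u>t .
\]
It is \emph{noisy} if $\Theta$ and $\mathcal H_T$ are independent under some probability equivalent to $\PP$.
\end{definition}

The filtration $\mathbb H$ is what the market learns as long as there is no announcement. It is noisy when the conditional law of $\Theta$ given $\mathcal H_T$ is a.s.\ equivalent to its prior law. Some such restriction is needed for uniqueness. If prices were allowed to disclose $\Theta$ at time $0$, futures would be riskless, investors would absorb any order, and we would be back to symmetric information.

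The \emph{public filtration} $\mathbb G$ is the smallest right-continuous filtration which contains $\mathbb H$ and to which $\mathds 1_{\zeta\le t}(1,\Theta)$ is adapted. We denote by $\mathbb H^S$ the information structure generated by $(B^0,S)$.

A \emph{stochastic discount factor} is an $\mathcal F^0$-measurable $\xi>0$ with $\E[\xi]=1$, and we set $\Q=\xi\cdot\PP$. A \emph{claim} is an element $F$ of $L^1(\mathcal F^0,\Q)$, and its price at time $t$ is $\E_\Q[F|\mathcal G_t]$. Thus $\mathbb G$ is the filtration generated by the prices of all claims. In particular, the futures price is the c\`adl\`ag martingale
\[
a_t=\E_\Q[\Theta|\mathcal G_t],
\]
which satisfies $|a_t|\le R$, and $a_t=\Theta$ for $t\ge\zeta$. For a continuous $\mathcal X$-valued process $\phi$, the gain $\Pi(\phi)$ is the limit in probability, when it exists, of $\sum_j\langle\phi_{t_j},a_{t_{j+1}}-a_{t_j}\rangle$ along the dyadic partitions of $[0,T]$. We write
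\[
\|\phi\|_\xi^2=\E\Big[\xi\sup_{t\le T}|\phi_t|^2\Big],\qquad H(\xi)=\E\big[\xi\ln(\xi/\bar Z)\big]\in[0,\infty].
\]
Tonelli's theorem, applied to $\xi\ln(\xi/Z_i)-\xi+Z_i\ge0$, gives
\begin{equation}\label{eq:entropy}
H(\xi)=\gamma\int\tau_i\,\E_\Q[\ln(\xi/Z_i)]\,\dd\nu .
\end{equation}

\subsection{The representative firm problem}

The representative firm observes $\mathbb G$ and an idiosyncratic filtration independent of $\mathcal F^0$. An emission schedule $\psi$ leads to the terminal value and the expected penalty
\[
V^\psi=V+\int_0^TA_t\psi_t\,\dd t,\qquad \mathcal P(\psi)=\E\int_0^T\alpha_tc(\psi_t)\,\dd t .
\]
Here $V\ge0$ is integrable, $A\ge0$ and $\alpha>0$. These data are measurable functions of the aggregate and idiosyncratic states. They need not be observed by the firm, and may depend on $\Theta$. The value dynamics of \cite{LT} are of this form, with $A_t=e_t\mathcal E_{t,T}$ in the notation of that paper. The cost $c$ is strictly convex on $[0,\infty)$, and $c_0x^2\le c(x)\le c_1x^2$ for positive constants $c_0,c_1$, as is the case under the assumptions of \cite{LT}.

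Let $\mathcal C$ be the set of nonnegative schedules which are progressively measurable for the information of the firm and satisfy $\|\psi\|_\alpha^2:=\E\int_0^T\alpha_t\psi_t^2\,\dd t<\infty$. The firm maximizes its initial share price net of the penalty:
\begin{equation}\tag{$\mathrm{P_f}$}\label{pb:firm}
L(\xi)=\sup_{\psi\in\mathcal C}J[\xi](\psi),\qquad J[\xi](\psi)=\E[\xi V^\psi]-\mathcal P(\psi).
\end{equation}
If $L(\xi)<\infty$, there is at most one maximizer, by strict concavity. The aggregate value of the firms is $\bar V^\psi=\E[V^\psi|\mathcal F^0]$.

\subsection{The investors problem}

Let $r=1$ in the closed market and $r=0$ in the open market. An investor of type $i$ owns the share $w_i$ of the firms and the share $rw_i$ of the funds. A \emph{position} is a continuous $\mathcal X$-valued process $\phi$, adapted to $\mathcal H_t\vee\sigma(Y^i_s:s\le t)$, with $\|\phi\|_\xi<\infty$. It need not react to the announcement, after which futures are riskless.

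Suppose that $\bar V^\psi$ and $\Pi(N)$ are claims. The investor exchanges her shares for a claim $F$ and chooses a position $\phi$, so as to solve
\begin{equation}\tag{$\mathrm P_i$}\label{pb:investor}
\begin{gathered}
\sup_{F,\phi}\;-\E\big[Z_ie^{-W/\tau_i}\big],\qquad W=F+\Pi(\phi)+rw_i\Pi(N),\\
\text{subject to}\quad\E_\Q[F]\le w_i\E_\Q[\bar V^\psi].
\end{gathered}
\end{equation}
We shall see that she gains nothing from being allowed to retrade other claims. Define her \emph{informed demand} $\beta^i$ and a probability $\Q^i=\xi\Lambda^i\cdot\PP$ by
\begin{gather*}
\beta^i_t=\tau_i\int_0^t(k^i_s)^\top\dd Y^i_s,\\
\Lambda^i=\exp\Big(-\int_0^T\langle k^i_t(\Theta-a_t),\dd B_t\rangle-\frac12\int_0^T|k^i_t(\Theta-a_t)|^2\dd t\Big).
\end{gather*}
The integral against $B$ is a Wiener integral conditionally on $\mathcal F^0$. Note that $\beta^i$ is a position, with $\|\beta^i\|_\xi\le C\tau_i$.

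\begin{lemma}\label{lem:gains}
Let $\mathbb G^i$ be the right-continuous filtration generated by $\mathbb G$ and $Y^i$.
\begin{enumerate}
\item For every claim $F$, we have $\E_{\Q^i}[F|\mathcal G^i_t]=\E_\Q[F|\mathcal G_t]$.
\item For every position $\phi$, the integral $\int\langle\phi,\dd a\rangle$ is a $(\Q^i,\mathbb G^i)$-martingale with terminal value $\Pi(\phi)$. If $\phi$ is $\mathbb H$-adapted, then $\Pi(\phi)$ is a claim and $\E_\Q|\Pi(\phi)|\le C\|\phi\|_\xi$.
\item We have
\begin{equation}\label{eq:parts}
\Pi(\beta^i)=\tau_i\int_0^T\langle k^i_t(\Theta-a_t),\dd Y^i_t\rangle,\qquad
\Pi(\bar K\Theta)=\int_0^T\langle K_t\Theta,\Theta-a_t\rangle\,\dd t .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Cameron--Martin theorem conditionally on $\mathcal F^0$. It shows that $\Q^i=\Q$ on $\mathcal F^0$, and that $\hat Y=Y^i-\int k^ia\,\dd t$ is a $\Q^i$-Brownian motion independent of $\mathcal F^0$. Since $a$ is public, $\mathbb G^i$ is generated by $\mathbb G$ and $\hat Y$. This proves the first assertion.

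In particular $a$ is a bounded $(\Q^i,\mathbb G^i)$-martingale. The stochastic integral therefore exists and is the limit of its Riemann sums \cite{Metivier}. By the Burkholder--Davis--Gundy inequalities, which hold in Hilbert spaces \cite{MR}, the scalar quadratic variation $[a]_T$ has all moments, and
\[
\E_{\Q^i}\sup_t\Big|\int_0^t\langle\phi,\dd a\rangle\Big|\le C\,\E_{\Q^i}\Big[\sup_t|\phi_t|\,[a]_T^{1/2}\Big]\le C\|\phi\|_\xi\,\E\big[\xi(\Lambda^i)^2[a]_T\big]^{1/2}.
\]
The last factor is finite because $\E[(\Lambda^i)^2|\mathcal F^0]$ is bounded. This proves the second assertion.

If $\phi_0=0$, summation by parts turns the Riemann sum into $\sum_j\langle\phi_{t_{j+1}}-\phi_{t_j},\Theta-a_{t_{j+1}}\rangle$. As $a$ is bounded and right-continuous, \eqref{eq:parts} follows by dominated convergence, conditionally on $\mathcal F^0$.
\end{proof}

\begin{lemma}\label{lem:investor}
Assume that $\bar V^\psi$ and $\Pi(N)$ are claims and that $\E_\Q[\ln(\xi/Z_i)]<\infty$. Set
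\begin{align*}
\CE_i&=w_i\E_\Q\big[\bar V^\psi+r\Pi(N)\big]+\tau_i\,\E_\Q\Big[\ln\frac{\xi}{Z_i}+\frac12\int_0^T|k^i_t(\Theta-a_t)|^2\dd t\Big],\\
X^i&=\CE_i-\tau_i\ln\frac\xi{Z_i}-\frac{\tau_i}2\int_0^T\big(|k^i_t\Theta|^2-|k^i_ta_t|^2\big)\dd t .
\end{align*}
The value of \eqref{pb:investor} is $-e^{-\CE_i/\tau_i}$, and a strategy is optimal if and only if
\begin{equation}\label{eq:wealth}
W=X^i+\Pi(\beta^i).
\end{equation}
For every $\mathbb H$-adapted position $\delta$, the strategy
\begin{equation}\label{eq:strategy}
\phi=\beta^i+\delta,\qquad F=X^i-\Pi(\delta)-rw_i\Pi(N)
\end{equation}
is optimal and meets the budget constraint with equality.
\end{lemma}

\begin{proof}
In terms of the Brownian motion $\hat Y$ of the previous proof,
\[
\ln\Lambda^i=-\int_0^T\langle k^i(\Theta-a),\dd\hat Y\rangle+\frac12\int_0^T|k^i(\Theta-a)|^2\dd t .
\]
By Lemma \ref{lem:gains}, every strategy has $\E_{\Q^i}[W]\le w_i\E_\Q[\bar V^\psi+r\Pi(N)]$. Jensen's inequality then gives
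\begin{equation}\label{eq:jensen}
\E\big[Z_ie^{-W/\tau_i}\big]=\E_{\Q^i}\Big[\exp\Big(-\frac W{\tau_i}-\ln\frac{\xi\Lambda^i}{Z_i}\Big)\Big]\ge e^{-\CE_i/\tau_i},
\end{equation}
with equality if and only if $W=\CE_i-\tau_i\ln(\xi\Lambda^i/Z_i)$. Substituting $\dd B=\dd Y^i-k^i\Theta\,\dd t$ and using \eqref{eq:parts}, we find
\[
-\tau_i\ln\Lambda^i=\Pi(\beta^i)-\frac{\tau_i}2\int_0^T\big(|k^i\Theta|^2-|k^ia|^2\big)\dd t .
\]
The equality case is therefore \eqref{eq:wealth}, and \eqref{eq:strategy} attains it. Finally, $\E_\Q[|k^i_t\Theta|^2-|k^i_ta_t|^2]=\E_\Q|k^i_t(\Theta-a_t)|^2$, so the claim in \eqref{eq:strategy} has price $w_i\E_\Q[\bar V^\psi]$.
\end{proof}

\begin{remark}
The prices of all claims are $(\Q^i,\mathbb G^i)$-martingales. Hence \eqref{eq:jensen} still holds, and \eqref{eq:strategy} is still optimal, if the investor may also retrade any claims, including diversified portfolios of shares, with bounded simple strategies based on her private information. The formula for the certainty equivalent $\CE_i$ shows that her signal is worth exactly $\tau_i/2$ times the integrated market-implied variance of its drift.
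\end{remark}

\subsection{Market equilibrium}

\begin{definition}\label{def:eq}
A \emph{noisy equilibrium} is a triple $(\mathbb H,\xi,\psi)$ with the following properties.
\begin{enumerate}
\item The information structure $\mathbb H$ is noisy, the stochastic discount factor satisfies $H(\xi)+L(\xi)<\infty$, and $\Pi(N)$ exists and is a claim.
\item The schedule $\psi$ solves \eqref{pb:firm}.
\item There are strategies $(F^i,\phi^i)$, measurable in $i$ and with $\int(\E_\Q|F^i|+\|\phi^i\|_\xi)\,\dd\nu<\infty$, which solve \eqref{pb:investor} for $\nu$-a.e.\ $i$ and clear the markets:
\begin{equation}\label{eq:clearing}
\int F^i\,\dd\nu=\bar V^\psi,\qquad\int\E[\phi^i_t|\mathcal F^0]\,\dd\nu+N_t=0\quad\text{for all }t\le T .
\end{equation}
\end{enumerate}
\end{definition}

By \eqref{eq:entropy}, Lemma \ref{lem:investor} applies to almost every type, so the triple determines the terminal wealths. In the closed market all output ends up with the investors, which is the clearing condition of \cite{LT}.

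\section{Solution to the mean-field game problem}\label{sec:solution}

We first reduce the game to a single equation for $\xi$, and then solve this equation in the closed and in the open market. The proofs occupy Sections \ref{sec:proof1}--\ref{sec:proof3}.

\paragraph{Additional notations}
A \emph{forecast} is a $\mathbb G$-progressively measurable $\mathcal X$-valued process $b$ with $|b|\le R$. For a forecast $b$, a schedule $\psi\in\mathcal C$ and an $\mathcal F^0$-measurable probability density $\eta$, let
\begin{gather*}
D(b)=\frac12\int_0^T|\Theta-b_t|^2_{K_t}\dd t,\qquad M(\eta)=\inf_b\E[\eta D(b)],\\
G(\eta)=\frac1\gamma H(\eta)+L(\eta)-M(\eta),\\
\Phi(\psi,b)=-\frac1\gamma\ln\E\Big[\bar Ze^{-\gamma(\bar V^\psi-D(b))}\Big]-\mathcal P(\psi).
\end{gather*}
The variables $D(b)$ are uniformly bounded. For a stochastic discount factor with futures price $a$,
\begin{equation}\label{eq:pythagoras}
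\E_\Q[D(b)]=\E_\Q[D(a)]+\frac12\E_\Q\int_0^T|a_t-b_t|_{K_t}^2\dd t ,
\end{equation}
so that $M(\xi)=\E_\Q[D(a)]$ is the integrated market-implied variance. The \emph{potential} $G$ is strictly convex on its domain, because $L$ and $-M$ are suprema of affine functions. The \emph{welfare} of an equilibrium is $\int\CE_i\,\dd\nu-\mathcal P(\psi)$.

\paragraph{Main results}
The first theorem identifies what prices reveal. It holds in both markets.

\begin{theorem}\label{thm:reduction}
A triple $(\mathbb H,\xi,\psi)$ is a noisy equilibrium if and only if the following conditions hold:
\begin{enumerate}
\item[(a)] $\mathbb H=\mathbb H^S$, and this information structure is noisy;
\item[(b)] $L(\xi)<\infty$, $\|S\|_\xi<\infty$, and $\psi$ solves \eqref{pb:firm};
\item[(c)] with $a_t=\E_\Q[\Theta|\mathcal G_t]$,
\begin{equation}\tag{FP}\label{FP}
\xi=\frac{\bar Z\exp\big(-\gamma\bar V^\psi+\gamma D(a)+\gamma(1-r)\Pi(N)\big)}{\E\big[\bar Z\exp\big(-\gamma\bar V^\psi+\gamma D(a)+\gamma(1-r)\Pi(N)\big)\big]} .
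\end{equation}
\end{enumerate}
\end{theorem}

In the next theorem, $L$, $G$ and $\Phi$ are computed with $\mathbb H=\mathbb H^S$.

\begin{theorem}[Closed market]\label{thm:closed}
Let $r=1$, and assume that $L(\mathds 1)<\infty$ and $\E[\bar Z\sup_t|N_t|^2]<\infty$. A noisy equilibrium exists if and only if $\mathbb H^S$ is noisy, and it is then unique. Its stochastic discount factor is the unique minimizer of $G$, its emissions and futures price maximize $\Phi$, and its welfare is
\[
\int\CE_i\,\dd\nu-\mathcal P(\psi)=\min G=\max\Phi .
\]
\end{theorem}

For $\mathcal X=\{0\}$ and two types of investors, this is the existence and uniqueness theorem of \cite{LT}. In general, the decentralized market behaves like one planner who knows only the public filtration, chooses emissions and a forecast, and pays for the squared forecast error at the rate $K_t/2$. No hierarchy of beliefs has to be computed.

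\begin{theorem}[Open market]\label{thm:open}
Let $r=0$, $A=0$ and $\mathcal X=\mathbb R^d$. Assume that $\Theta$, $B^0$ and $N$ are independent, that $N$ is a standard Brownian motion, and that $\bar Z$ and $\bar V=\E[V|\mathcal F^0]$ are functions of $(\Theta,B^0)$. Assume also that $\pi(\dd t)=p(t)\,\dd t+p_T\delta_T(\dd t)$, with $p$ bounded and $p_T>0$. Then there is exactly one noisy equilibrium.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:reduction}}\label{sec:proof1}

The idea is that the announcement may come at any moment. The futures position is therefore always at risk, and this fixes its private part at every date, even in directions in which prices do not move. In Steps 1--3, $(\mathbb H,\xi,\psi)$ is a noisy equilibrium.

Choose $\PP^\circ\sim\PP$ under which $\Theta$ and $\mathcal H_T$ are independent. We may take its density to be $\mathcal H_T\vee\sigma(\Theta)$-measurable. Then $\Theta$, $\mathcal H_T$ and $\zeta$ are mutually independent under $\PP^\circ$.

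\medskip\noindent\textit{Step 1: $\delta^i:=\phi^i-\beta^i$ is $\mathbb H$-adapted for a.e.\ $i$.}
By \eqref{eq:wealth},
\begin{equation}\label{eq:individual}
F^i+\Pi(\delta^i)+rw_i\Pi(N)=X^i ,
\end{equation}
so $\Pi(\delta^i)$ is a claim. By Lemma \ref{lem:gains}, $\int_0^t\langle\delta^i,\dd a\rangle=\E_\Q[\Pi(\delta^i)|\mathcal G_t]$. The jump of this process at $\zeta$, which is $\langle\delta^i_\zeta,\Theta-a_{\zeta-}\rangle$, is therefore $\mathcal F^0$-measurable.

Write $\delta^i=\delta^i(\omega,y)$ as a function of the aggregate state and the signal path, $\mathcal H_T$-measurable in $\omega$. The law of $(\omega,Y^i)$ is equivalent to $\PP^\circ\otimes\mathbb W$, where $\mathbb W$ is the Wiener measure. Hence $\Delta_t=\delta^i_t(\omega,y)-\delta^i_t(\omega,y')$ satisfies
\begin{equation}\label{eq:jump}
\langle\Delta_\zeta,\Theta-a_{\zeta-}\rangle=0\qquad\PP^\circ\otimes\mathbb W\otimes\mathbb W\text{-a.s.}
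\end{equation}
For $t<u$, the variable $a_t\mathds 1_{u<\zeta}$ is $\mathcal H_T\vee\sigma(\zeta)$-measurable, by the definition of $\mathbb G$. Passing to limits, so is $a_{\zeta-}$. Thus $(\Delta_\zeta,a_{\zeta-})$ is independent of $\Theta$ under the measure in \eqref{eq:jump}. The law of $\Theta$ is not carried by a hyperplane, so Fubini's theorem gives $\Delta_\zeta=0$.

Since $\zeta$ is independent of $\Delta$, we have $\Delta_t=0$ a.s.\ for $\pi$-a.e.\ $t$. These dates are dense and $\Delta$ is continuous, so $\Delta=0$. Hence $\delta^i$ does not depend on $y$, and it is $\mathbb H$-adapted.

\medskip\noindent\textit{Step 2: $\mathbb H=\mathbb H^S$.}
We have $\int\E[\beta^i_t|\mathcal F^0]\,\dd\nu=\bar K_t\Theta$. The clearing of the futures market thus reads
\begin{equation}\label{eq:book}
S=-\int\delta^i\,\dd\nu .
\end{equation}
This is a Bochner integral in the separable Banach space of $\mathbb H$-adapted positions. Therefore $\|S\|_\xi<\infty$ and $\mathbb H^S\subset\mathbb H$.

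Conversely, let $f$ be bounded and $\mathcal H_t$-measurable, and let $t<u\le T$ or $t=u=T$. As $N=S-\bar K\Theta$, the variable $f$ is $\mathcal H^S_u\vee\sigma(\Theta)$-measurable. Under $\PP^\circ$, the state $\Theta$ is independent of $\sigma(f)\vee\mathcal H_u^S\subset\mathcal H_T$. Hence
\[
f=\E^\circ[f|\mathcal H^S_u\vee\sigma(\Theta)]=\E^\circ[f|\mathcal H^S_u].
\]
By right-continuity, $\mathcal H_t\subset\mathcal H^S_t$. This proves (a) and (b).

\medskip\noindent\textit{Step 3: the fixed point equation.}
By Lemma \ref{lem:gains}, $\Pi$ is a bounded linear map from $\mathbb H$-adapted positions to claims. So \eqref{eq:book} gives $\int\Pi(\delta^i)\,\dd\nu=-\Pi(S)$. We integrate \eqref{eq:individual} over $i$. The constants $\CE_i$ are integrable, because all other terms are a.s.\ integrable. We obtain
\begin{equation}\label{eq:aggregate}
\bar V^\psi-\Pi(S)+r\Pi(N)=\mathrm{const}-\frac1\gamma\ln\frac\xi{\bar Z}-\frac12\int_0^T\big(|\Theta|_{K_t}^2-|a_t|^2_{K_t}\big)\dd t .
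\end{equation}
By \eqref{eq:parts},
\begin{equation}\label{eq:SN}
\Pi(S)-\frac12\int_0^T\big(|\Theta|_{K_t}^2-|a_t|_{K_t}^2\big)\dd t=\Pi(N)+D(a).
\end{equation}
Since $\E[\xi]=1$, equation \eqref{eq:aggregate} is equivalent to \eqref{FP}.

\medskip\noindent\textit{Step 4: the converse.}
Assume (a)--(c). By Lemma \ref{lem:gains}, $\Pi(N)=\Pi(S)-\Pi(\bar K\Theta)$ exists and is a claim. So is $\bar V^\psi$, and \eqref{FP} then gives $H(\xi)<\infty$. Let type $i$ use the optimal strategy \eqref{eq:strategy} with $\delta=-w_iS$. The integrability required in Definition \ref{def:eq} follows from \eqref{eq:entropy} and the bound $\E_\Q|\ln(\xi/Z_i)|\le\E_\Q[\ln(\xi/Z_i)]+2$.

The futures market clears, since $\bar K\Theta-S+N=0$. By \eqref{eq:aggregate}, the difference $\int F^i\,\dd\nu-\bar V^\psi$ is constant. Its price is zero because every budget constraint binds, so it vanishes. \qed

\subsection{Proof of Theorem \ref{thm:closed}}\label{sec:proof2}

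By Theorem \ref{thm:reduction}, it is necessary that $\mathbb H^S$ be noisy, and we now assume this. The main point is to treat the futures price as one more control. We maximize $\Phi$, show that the maximizer solves \eqref{FP}, and then show that every solution of \eqref{FP} minimizes $G$. We write $X(\psi,b)=\bar V^\psi-D(b)$. This variable is concave in $(\psi,b)$ and bounded below by a constant.

\begin{lemma}\label{lem:max}
The functional $\Phi$ attains its maximum.
\end{lemma}

\begin{proof}
If $\psi\in\mathcal C$ and $\|\psi\|_\alpha\le1$, then $\E\int_0^T A\psi\,\dd t\le L(\mathds 1)+c_1$. By homogeneity,
\begin{equation}\label{eq:linear}
\E\int_0^TA_t\psi_t\,\dd t\le C\|\psi\|_\alpha\qquad\text{for all }\psi\in\mathcal C .
\end{equation}
Replace $\bar Z$ by the smaller variable $\bar Z\wedge1$, and apply Jensen's inequality under the probability with density proportional to $\bar Z\wedge 1$. This density is bounded, so
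\[
\Phi(\psi,b)\le C(1+\|\psi\|_\alpha)-c_0\|\psi\|_\alpha^2 .
\]
Also $\Phi(0,0)>-\infty$. The pairs $(\psi,b)$ form a closed convex subset of the Hilbert space with squared norm $\|\psi\|_\alpha^2+\E\int_0^T|b_t|^2\dd t$, and maximizing sequences are bounded in this space.

The functional $X\mapsto-\ln\E[\bar Ze^{-\gamma X}]$ is concave and nondecreasing, so $\Phi$ is concave. If $(\psi^n,b^n)\to(\psi,b)$ strongly, then $X(\psi^n,b^n)\to X(\psi,b)$ in $L^1$, by \eqref{eq:linear} applied to $|\psi^n-\psi|$. Fatou's lemma then shows that $\Phi$ is strongly upper semicontinuous. Being concave, it is weakly upper semicontinuous, and a weak limit point of a maximizing sequence is a maximizer.
\end{proof}

\begin{lemma}\label{lem:foc}
Let $(\psi^*,b^*)$ maximize $\Phi$, let $X^*=X(\psi^*,b^*)$, and let $\xi$ be the probability density proportional to $\bar Ze^{-\gamma X^*}$. Then $(\mathbb H^S,\xi,\psi^*)$ is a noisy equilibrium, and its futures price satisfies $D(a)=D(b^*)$.
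\end{lemma}

\begin{proof}
Both $\xi$ and $\xi|X^*|$ are bounded by a multiple of $\bar Z$. Hence $\|S\|_\xi<\infty$ and $X^*$ is a claim. Take another pair $(\psi,b)$ and put $X=X(\psi,b)$. We compare $(\psi^*,b^*)$ with the convex combination that gives weight $\varepsilon\in(0,1]$ to $(\psi,b)$. By the concavity of $X(\cdot,\cdot)$, the convexity of $\mathcal P$, and $1-x\le-\ln x$,
\[
\E_\Q\Big[\frac{1-e^{-\gamma\varepsilon(X-X^*)}}{\gamma\varepsilon}\Big]\le-\frac1{\gamma\varepsilon}\ln\E_\Q\big[e^{-\gamma\varepsilon(X-X^*)}\big]\le\mathcal P(\psi)-\mathcal P(\psi^*).
\]
The integrand on the left is integrable for $\varepsilon=1$, and increases to $X-X^*$ as $\varepsilon\downarrow0$. By monotone convergence,
\[
J[\xi](\psi)-\E_\Q[D(b)]\le J[\xi](\psi^*)-\E_\Q[D(b^*)]<\infty .
\]
The choice $b=b^*$ shows that $\psi^*$ solves \eqref{pb:firm} and that $L(\xi)<\infty$. The choice $(\psi,b)=(\psi^*,a)$, together with \eqref{eq:pythagoras}, shows that $|a_t-b^*_t|_{K_t}=0$ a.e. Thus $D(a)=D(b^*)$, and \eqref{FP} holds with $r=1$. We conclude by Theorem \ref{thm:reduction}.
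\end{proof}

\begin{lemma}\label{lem:unique}
Let $(\mathbb H^S,\xi,\psi)$ be a noisy equilibrium of the closed market. Its welfare equals $G(\xi)=\Phi(\psi,a)$, and every probability density $\eta$ satisfies
\[
G(\eta)\ge G(\xi)+\frac1\gamma\E\big[\eta\ln(\eta/\xi)\big].
\]
\end{lemma}

\begin{proof}
We may assume that $G(\eta)<\infty$. Use $\psi$ as a competitor in $L(\eta)$ and $a$ as a competitor in $M(\eta)$, and then apply \eqref{FP}:
\[
G(\eta)\ge\frac1\gamma H(\eta)+\E[\eta X(\psi,a)]-\mathcal P(\psi)=\frac1\gamma\E\big[\eta\ln(\eta/\xi)\big]+\Phi(\psi,a).
\]
For $\eta=\xi$ both competitors are optimal, so $G(\xi)=\Phi(\psi,a)$.

Next, $\E_\Q[\Pi(S)]=0$, so \eqref{eq:parts} gives $\E_\Q[\Pi(N)]=-2M(\xi)$. Integrating the formula for $\CE_i$ and using \eqref{eq:entropy}, we get
\[
\int\CE_i\,\dd\nu=\E_\Q[\bar V^\psi]-2M(\xi)+\frac1\gamma H(\xi)+M(\xi)=G(\xi)+\mathcal P(\psi).\qedhere
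\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Lemmas \ref{lem:max} and \ref{lem:foc} give an equilibrium with $\Phi(\psi,a)=\max\Phi$. In any noisy equilibrium, $\mathbb H=\mathbb H^S$ by Theorem \ref{thm:reduction}, $\xi$ is the unique minimizer of $G$ by Lemma \ref{lem:unique}, and $\psi$ is the unique solution of \eqref{pb:firm}. The welfare formula is part of Lemma \ref{lem:unique}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:open}}\label{sec:proof3}

Since $A=0$, firms choose $\psi=0$. By Girsanov's theorem, $(B^0,S)$ is a Brownian motion independent of $\Theta$ under an equivalent measure. Hence $\mathbb H=\mathbb H^S$ is noisy, and it remains to solve \eqref{FP}. We turn it into a backward system, bound the solutions a priori, and solve the system on successive short intervals.

We write $\|z\|_{\rm BMO}^2=\sup_t\|\E^0[\int_t^T|z_s|^2\dd s|\mathcal H_t]\|_\infty$, for the measure $\Q^0$ defined next. We use the fact that the stochastic exponential of a continuous BMO martingale is a martingale bounded in $L^q$ for some $q>1$ \cite[Theorems 2.3 and 3.1]{Kazamaki}.

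\medskip\noindent\textit{Step 1: a backward system.}
Define
\begin{gather*}
\Gamma_t=\frac{\bar Ze^{-\gamma\bar V}}{\E[\bar Ze^{-\gamma\bar V}]}\exp\Big(\gamma\langle N_t,\Theta\rangle-\frac{\gamma^2t}2|\Theta|^2\Big),\qquad \Q^0=\Gamma_T\cdot\PP,\\
h_t=\exp\Big(\frac{\gamma^2t}2|\Theta|^2+\frac\gamma2\langle\bar K_t\Theta,\Theta\rangle\Big),\qquad g_t=(g^0_t,g^1_t)=\E^0[h_t(1,\Theta)|\mathcal H_t].
\end{gather*}
Then $1\le g^0\le C$ and $|g^1|\le Rg^0$. Under $\Q^0$, the process $N_t-\gamma t\Theta$ is a Brownian motion independent of $(\Theta,B^0)$. So $S$ has the bounded $\mathbb H$-drift $\mu_t=(K_t+\gamma)\E^0[\Theta|\mathcal H_t]$. Let $W=(W^0,W^S)$ be the $(\Q^0,\mathbb H)$-martingale part of $(B^0,S)$. It is a Brownian motion with the predictable representation property, since this property is preserved by equivalent changes of measure.

For any stochastic discount factor, $a$ coincides on $[0,\zeta)$ with
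\[
\hat a_t=\frac{\E[\xi\Theta\mathds 1_{\zeta\ge t}|\mathcal H_t]}{\E[\xi\mathds 1_{\zeta\ge t}|\mathcal H_t]} .
\]
By the form of $\pi$, the numerator and the denominator are It\^o processes on $[0,T]$, and the denominator is positive. Let $\Sigma=(\Sigma^0,\Sigma^S)$ be the matrix of integrands of $\hat a$ against $W$. Integration by parts gives
\[
\Pi(S)=\langle S_\zeta,\Theta\rangle-\int_0^\zeta\langle\hat a,\dd S\rangle-\int_0^\zeta\tr\Sigma^S\,\dd t .
\]
By \eqref{eq:SN}, equation \eqref{FP} thus says that $\xi$ is proportional to $\Gamma_\zeta h_\zeta e_\zeta$, where $e_0=1$ and
\begin{equation}\label{eq:e}
\begin{gathered}
\frac{\dd e}{e}=-\gamma\langle\hat a,\dd W^S\rangle+\big(\chi_t(\hat a)-\gamma\tr\Sigma^S\big)\dd t,\\
\chi_t(x)=\frac\gamma2|x|^2_{K_t}+\frac{\gamma^2}2|x|^2-\gamma\langle x,\mu_t\rangle .
\end{gathered}
\end{equation}
For such a $\xi$, the independence of $\zeta$ and Bayes' formula show that the price before the announcement is $v/u$, where
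\begin{equation}\label{eq:y}
y_t=(u_t,v_t)=\frac1{e_t}\,\E^0\Big[\int_{[t,T]}e_sg_s\,\pi(\dd s)\Big|\mathcal H_t\Big].
\end{equation}
By It\^o's formula, every equilibrium therefore yields a solution $(y,z)$, with $z=(z^u,z^v)$, of
\begin{equation}\label{eq:bsde}
\begin{gathered}
\dd y=z\,\dd W-\Big[\big(\chi_t(\hat a)-\gamma\tr\Sigma^S\big)y-\gamma z^S\hat a+pg\Big]\dd t,\qquad y_T=p_Tg_T,\\
\hat a=v/u,\qquad\Sigma=(z^v-\hat az^u)/u .
\end{gathered}
\end{equation}
Here $z^S$ denotes the columns of $z$ that multiply $\dd W^S$. This solution satisfies
\begin{equation}\label{eq:class}
u>0,\qquad|\hat a|\le R,\qquad eu\text{ is of class (D) under }\Q^0 .
\end{equation}

\noindent\textit{Step 2: a priori bounds.}
Let $(y,z)$ satisfy \eqref{eq:bsde} and \eqref{eq:class} on some interval $[t_0,T]$, with $e$ started from $1$ at $t_0$. We show that $|\ln u|$ and $\|z\|_{\rm BMO}$ are bounded by constants depending only on the data. Set
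\[
\lambda=(z^u)^\top/u-\gamma(0,\hat a),\qquad \ell=pg^0/u\ge0,\qquad\Upsilon=|\lambda|^2+|\Sigma|^2 .
\]
With $O(1)$ denoting terms bounded in terms of the data, It\^o's formula gives
\begin{align}
\dd\ln u&=\langle\lambda+\gamma(0,\hat a),\dd W\rangle-\Big[\frac12|\lambda|^2-\gamma\tr\Sigma^S+\ell+O(1)\Big]\dd t,\notag\\
\dd\hat a&=\Sigma\,(\dd W-\lambda\,\dd t)-\ell\,(g^1/g^0-\hat a)\,\dd t,\label{eq:ahat}\\
\dd(eu)&=eu\,\big(\langle\lambda,\dd W\rangle-\ell\,\dd t\big).\label{eq:eu}
\end{align}

We use the following observation twice. Suppose that an It\^o process $P$ has drift at most $C-\varepsilon\Upsilon$, squared volatility at most $C(1+\Upsilon)$, and $P_T\ge-C$. Then $\exp(2\varepsilon P_t/C-C't)$ is a positive local supermartingale for a suitable constant $C'$. It is therefore a supermartingale, and $P$ is bounded below by a constant depending only on $C$, $\varepsilon$ and $T$.

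First take $P=\ln u-\epsilon|\hat a|^2$ with $\epsilon=1/(8R^2)$. Its drift under $\Q^0$ is at most
\[
-\frac12|\lambda|^2-\epsilon|\Sigma|^2+2\epsilon R|\Sigma||\lambda|+\gamma\tr\Sigma^S-(1-4\epsilon R^2)\ell+O(1).
\]
Since $2\epsilon R|\Sigma||\lambda|\le\frac14|\lambda|^2+\frac\epsilon2|\Sigma|^2$, this is at most $C-\varepsilon\Upsilon$ for some $\varepsilon>0$. So $\ln u$ is bounded below, and $\ell$ is bounded.

By \eqref{eq:eu} and \eqref{eq:class}, the stochastic exponential of $\int\langle\lambda,\dd W\rangle$ is then a true martingale. Under the probability that it defines, $-\ln u-|\hat a|^2$ has drift
\[
-\frac12|\lambda|^2-|\Sigma|^2-\gamma\langle(0,\hat a),\lambda\rangle-\gamma\tr\Sigma^S+O(1)\le C-\varepsilon\Upsilon .
\]
So $\ln u$ is bounded above. The first process $P$ is now bounded, and its drift inequality gives, after localization, $\E^0[\int_t^T\Upsilon\,\dd s|\mathcal H_t]\le C$. This bounds $\|z\|_{\rm BMO}$.

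\medskip\noindent\textit{Step 3: solving the system.}
Call a solution of \eqref{eq:bsde} on $[t_0,T]$ \emph{regular} if $y$ and $1/u$ are bounded, $u>0$, and $\|z\|_{\rm BMO}<\infty$. By Step 2, equilibria give regular solutions. Conversely, a regular solution satisfies \eqref{eq:class}. Indeed, $\lambda$ has finite BMO norm, so $eu$ is of class (D) by \eqref{eq:eu}. Moreover, the linear equation \eqref{eq:ahat} expresses $\hat a_t$ as an average of the values $g^1_s/g^0_s$, $s\ge t$, so $|\hat a|\le R$. By Step 2, all regular solutions take values in one compact convex set $\mathcal O\subset\{u>0\}$, which depends only on the data and which we take to contain the values of $y_T$.

The driver $f_t(y,z)$, which is the bracket in \eqref{eq:bsde}, is affine in $z$. Its coefficients are bounded and Lipschitz in $y$ on a compact convex neighbourhood $\mathcal O'\subset\{u>0\}$ of $\mathcal O$. Consider an interval $[t_1-\Delta,t_1]$ with $\Delta\le1$, and a terminal value $y_{t_1}\in\mathcal O$. Map an $\mathcal O'$-valued process $y$ and a process $z$ to the solution $(y',z')$ of the backward equation with frozen driver $f_t(y_t,z_t)$. By the Cauchy--Schwarz inequality in time, and with norms taken on this interval,
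\begin{gather*}
\operatorname{dist}(y',\mathcal O)\le C\sqrt\Delta\,(1+\|z\|_{\rm BMO}),\\
\|z'\|_{\rm BMO}\le C_{\mathcal O}+C\sqrt\Delta\,(1+\|z\|_{\rm BMO}),
\end{gather*}
where $C_{\mathcal O}=\max_{x\in\mathcal O}|x|$. For two inputs $(y,z)$ and $(\tilde y,\tilde z)$ we have in the same way
\[
\|y'-\tilde y'\|_\infty+\|z'-\tilde z'\|_{\rm BMO}\le C\sqrt\Delta\,(1+\|z\|_{\rm BMO})\big(\|y-\tilde y\|_\infty+\|z-\tilde z\|_{\rm BMO}\big).
\]
For $\Delta$ small, depending only on the data, the map is thus a contraction of the set $\{y\in\mathcal O',\ \|z\|_{\rm BMO}\le C_{\mathcal O}+1\}$. We start from $T$ and move backwards. After each step the solution obtained so far is regular, so it lies in $\mathcal O$ and the step can be repeated. This gives a regular solution on $[0,T]$. The last estimate, applied on successive short intervals, shows that it is the only one. Hence there is at most one noisy equilibrium.

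\medskip\noindent\textit{Step 4: verification.}
Take the regular solution and define $e$ by \eqref{eq:e}. By \eqref{eq:eu}, $e$ is bounded by a multiple of the stochastic exponential of a BMO martingale, so $\sup_te_t\in L^q(\Q^0)$ for some $q>1$. The local martingale $ey+\int epg\,\dd t$ is therefore a martingale, which is \eqref{eq:y}. Thus $\Gamma_\zeta h_\zeta e_\zeta$ is integrable. Its normalization $\xi$ has the price $\hat a$ before the announcement, and so solves \eqref{FP}.

Finally, the probability $\Gamma_t\cdot\PP$ agrees with $\Q^0$ on $\mathcal H_t$. Under it, $S$ is a Brownian motion with bounded drift, and $\bar V$ has all moments, uniformly in $t$. H\"older's inequality gives $\|S\|_\xi<\infty$ and $L(\xi)=\E_\Q[\bar V]<\infty$. We conclude by Theorem \ref{thm:reduction}. \qed

\section{Examples and illustrations}\label{sec:examples}

\paragraph{Noisy order books}
Let $\mathcal X=\mathbb R^d$, and let $N$ be a nondegenerate Brownian motion or Ornstein--Uhlenbeck process, independent of $(\Theta,B^0)$. Then $\mathbb H^S$ is noisy by Girsanov's theorem, provided that the law of $(\Theta,B^0)$ is equivalent to the product of its marginals.

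The hidden state may also move. Let $\Theta$ be the path of a risk factor, bounded in the Sobolev space $\mathcal X=H^1(0,T)$, and let $\epsilon_t\in\mathcal X$ represent evaluation at $t$. Suppose that investors receive signals about the current value $\Theta(t)$, so that $K_t=\kappa\,\epsilon_t\otimes\epsilon_t$. If $\dd N_t=\epsilon_t\,\dd B^N_t$ for an independent Brownian motion $B^N$, then $\dd S_t=\epsilon_t(\kappa\Theta(t)\,\dd t+\dd B^N_t)$. This order book is noisy under the same proviso.

\paragraph{A hidden carbon penalty}
Consider the closed market with $\mathcal X=\mathbb R$, $V=0$, $A=1$ and $c(x)=x^2/2$. The penalty is the hidden state itself: $\alpha_t=\Theta\in[\underline\theta,\overline\theta]\subset(0,\infty)$. Let $K_t=\kappa\ge0$, let $N$ be a Brownian motion with volatility $\sigma>0$, and let $\Theta$, $B^0$ and $N$ be independent. Type $i$ has $Z_i$ proportional to $\Theta^{\varrho_i}$, so that $\bar Z$ is proportional to $\Theta^\varrho$, where $\varrho=\gamma\int\tau_i\varrho_i\,\dd\nu$ is the aggregate greenness. Theorem \ref{thm:closed} applies, and pointwise maximization in \eqref{pb:firm} gives
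\[
\psi_t=\frac{\E[\xi|\mathcal G_t]}{\E[\Theta|\mathcal G_t]},\qquad\psi_0=\frac1{\E[\Theta]} .
\]

Nobody needs to see the order book, or to trade a contract written on it. By \eqref{FP}, $\xi$ is an explicit function of $\Theta$, aggregate output and the path of the futures price. The ratio of the prices of the claims $\Theta/\xi$ and $1/\xi$ is $\E[\Theta|\mathcal G_t]$. For $\kappa>0$ and $0<t<\zeta$, this is a strictly increasing function of $S_t$.

\paragraph{Impact of information on welfare and emissions}
Let $\mathcal W(\kappa,\sigma)$ be the equilibrium welfare in this example.

\begin{proposition}\label{prop:example}
In the hidden carbon penalty model, the following hold.
\begin{enumerate}
\item $\mathcal W(\kappa,\sigma)$ is nonincreasing in $\sigma$.
\item For fixed $\sigma$, we have $\mathcal W(\kappa,\sigma)<\mathcal W(0,\sigma)$ for all small $\kappa>0$.
\item For fixed $\sigma$, the mean emission rate $\frac1T\E\int_0^T\psi_t\,\dd t$ has a limit as $\kappa\to\infty$. This limit is smaller than the initial rate $\psi_0$ if $\varrho>1$, equal to it if $\varrho=1$, and larger if $\varrho<1$.
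\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Part 1.} Increasing $\sigma$ amounts to adding an independent Brownian motion to $S$. Averaging a pair $(\psi,b)$ over this extra noise gives an admissible pair for the original market. By Jensen's inequality, it does not decrease $\Phi$.

\textit{Part 2.} Let $(\xi^0,\psi^0)$ be the equilibrium for $\kappa=0$. The same averaging, with the strict convexity of $c$, shows that it depends only on $(\Theta,\zeta)$. By \eqref{FP}, $\xi^0$ is bounded. Hence $\psi^0$ is bounded, and $\xi^0$ is bounded away from zero. Now let $\kappa>0$. Since welfare is the minimum of $G$,
\[
\mathcal W(\kappa,\sigma)-\mathcal W(0,\sigma)\le L(\xi^0)-J[\xi^0](\psi^0)-M(\xi^0).
\]
The mutual information between $\Theta$ and $S$ is at most $\kappa^2\overline\theta^2T/(2\sigma^2)$. By Pinsker's inequality, for bounded $f$,
\begin{equation}\label{eq:pinsker}
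\operatorname{Var}\big(\E[f(\Theta)|\mathcal H_t]\big)\le C\kappa^2\|f\|_\infty^2 .
\end{equation}
The bounded variable $f_t=\xi^0-\Theta\psi^0_t$ is a function of $(\Theta,\zeta)$. It vanishes on $\{\zeta\le t\}$ and has mean zero given $\{\zeta>t\}$. Complete the square, and apply \eqref{eq:pinsker} to $\E[f_t|\Theta,\zeta>t]$:
\[
L(\xi^0)-J[\xi^0](\psi^0)\le\frac1{2\underline\theta}\,\E\int_0^T\E[f_t|\mathcal G_t]^2\,\dd t\le C\kappa^2 .
\]
Also by \eqref{eq:pinsker}, $M(\xi^0)\ge\frac\kappa2(\inf\xi^0)\,\E[\zeta]\,(\operatorname{Var}\Theta-C\kappa^2)$. This term dominates for small $\kappa$.

\textit{Part 3.} Define $m(\theta)>0$ by $m(\theta)e^{\gamma Tm(\theta)}=z\,\theta^{\varrho-1}$, with $z>0$ chosen so that $\E[\Theta m(\Theta)]=1$. Let $\Phi^\circ(\psi)$ be the functional $\Phi$ without the term $D$. The density $\Theta m(\Theta)$ is proportional to $\bar Ze^{-\gamma Tm(\Theta)}$. Jensen's inequality under this density shows that the equilibrium schedule $\psi$ satisfies
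\[
\tfrac12\|\psi-m(\Theta)\|_\alpha^2\le\Phi^\circ(m(\Theta))-\Phi^\circ(\psi)\le\Phi^\circ(m(\Theta))-\max\Phi .
\]
Let $b_t$ be the projection of $S_t/(\kappa t)$ on $[\underline\theta,\overline\theta]$. Then $\kappa|\Theta-b_t|^2$ tends to $0$ as $\kappa\to\infty$, and is at most $\overline\theta|N_t|/t$. The variable $\int_0^T|N_t|\,\dd t/t$ has all exponential moments, by Jensen's inequality for the probability $\dd t/(2\sqrt{tT})$. By dominated convergence, $\Phi(m(b),b)\to\Phi^\circ(m(\Theta))$. Hence $\psi\to m(\Theta)$ in $L^2$, and the mean emission rate tends to
\[
\E[m(\Theta)]=\psi_0\big(1-\operatorname{Cov}(\Theta,m(\Theta))\big).
\]
The function $m$ is strictly increasing if $\varrho>1$, constant if $\varrho=1$, and strictly decreasing if $\varrho<1$.
\end{proof}

Part 2 combines two classical effects. Speculation creates risk at first order \cite{Hirshleifer}, while the value to firms of a little information is of second order \cite{RS}. Part 3 shows that an informative market need not be a decarbonizing one. Firms which learn that the penalty will be mild expand, and green investors outweigh this only if their aggregate weight on a scenario grows faster than the penalty in that scenario. The threshold does not depend on risk aversion, the horizon or the law of $\Theta$.

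\section{Conclusion}\label{sec:conclusion}

We have solved a two-stage mean-field game in which firms and privately informed investors learn from the prices that they jointly create. With exponential utility, Brownian signals and a bounded hidden state, noisy prices can reveal only one thing beyond the common noise, namely the order book. When the investors own the green funds, the remaining fixed point is a convex problem, in which dispersed information appears as an implied variance. This gives existence, uniqueness and a welfare formula at the level of generality of the symmetric information model. With outside noise traders we obtained existence and uniqueness only for fixed production, under the additional assumptions of Theorem \ref{thm:open}. Whether uniqueness survives endogenous emissions in that market remains open, as does the case where investors choose the precision of their signals.

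\end{document}
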